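# Energy savings produce the echelon in wake models where birds follow the bird ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Hendrickx showed that, in the fixed-wing wake model, echelons with the observed spacings are not Nash equilibria of selfish energy saving. In their game, a bird that moves expects all others to stay in place. We show that the conclusion is reversed when the birds behind react. We consider identical selfish birds in a plane, behind a fixed leader. They keep their front-to-back order, their positions are otherwise free, and all pairs interact.

If each bird chooses its position relative to the bird ahead, then with the same wake model and parameters the game has exactly two pure equilibria for every flock size. They are the left and right echelons, with longitudinal spacings between 1.5 and 2.5 wingspans, and best responses reach one of them from any initial configuration.

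For a linear lifting-line model of flapping with sufficiently thin vortex cores, every pure equilibrium is again an echelon, and neighboring wingbeats are nearly coherent in space. In that model we also allow arbitrary reactions: every pure equilibrium of the sequential game is a V, J or echelon formation. The core threshold for this last result depends on the flock size, unless a fixed minimal gap is imposed.

## I. Introduction

A bird flying just outside the wingtip of another receives upwash and spends less energy [1]–[3]. Ibises in formation also time their wingbeats so as to repeat the stroke of the bird ahead at the same place in the air [4]. These facts show that line formations are useful. They do not show that birds seeking only to save energy would create them.

Simulations produce V shapes from behavioral rules or modified wakes [5], [6]. Beaver et al. [7] prove convergence for vehicles that start near a V or an echelon, assuming that each feels at most one wake, with a prescribed Gaussian longitudinal profile. Pomerenk and Breuer [8] numerically optimize the position and wingbeat of one follower behind one leader.

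Shi and Hendrickx [9] asked whether energy savings alone account for the echelon. Using the fixed-wing model with prescribed lateral positions and two-hop interactions, they ruled out selfish and cooperative equilibria over a range of spacings that covers the observed ones. A later numerical study [10] reached the same conclusion and recovered line formations by adding non-aerodynamic considerations. Three candidates for the missing ingredient are proposed in [9]: flapping, non-aerodynamic factors, and the way birds sense and respond to each other.

Our contribution is to prove that the third candidate is sufficient. The obstruction in [9] is that a bird gains by dropping back toward its follower. This gain disappears if the follower keeps its distance. We therefore leave the objective of each bird unchanged and let the birds behind react. There are three results.

1. For flapping birds with thin vortex cores, every equilibrium in relative positions is an echelon with nearly coherent wingbeats, uniformly in the flock size. With arbitrary reactions, every equilibrium is a V, J or echelon, for a given flock size or a given minimal gap (Theorem 1).
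2. In the same model, no such formation with three or more followers is an equilibrium when birds do not react (Proposition 1).
3. For the exact wake and parameters of [9] and every flock size, the only equilibria in relative positions are two mirror-image echelons (Theorem 2).

No lateral slots or shape are prescribed, and no interaction is truncated. To our knowledge, the shape of the formation has not previously been derived from a vortex wake in this generality.

Several ingredients are classical. Predecessor following was used to interpret bird formations in [11]. The dependence of equilibria on the choice of strategic variable is familiar from duopoly theory [12]. The reciprocity between two wings that we use is a form of Munk's stagger theorem [13], and its fixed-wing version appears in the appendix of [9].

Section II defines the games. Sections III and IV treat flapping birds with and without reaction. Section V treats the model of [9], and Section VI concludes. The Appendix proves the estimates used in Section V.

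## II. Preliminaries

### A. Notations

A bird has wingspan $2b$, and its trailing vortices are a distance $2a\le 2b$ apart. Put $\beta=b+a$ and $\gamma=b-a$. For a function $\varphi(u)$, let

$$\langle\varphi\rangle_y=\int_{-b}^{b}\!\int_{-a}^{a}\varphi(y+\eta+\eta')\,d\eta'd\eta,$$

$$\Delta\varphi(y)=\varphi(y+\beta)+\varphi(y-\beta)-\varphi(y+\gamma)-\varphi(y-\gamma)=\langle\varphi''\rangle_y .$$

We use the kernels

$$K_R(s,u)=\frac{s^2+u^2-2R}{(s^2+u^2+R)^{5/2}},\qquad \kappa_R(u)=\int_{\mathbb R}K_R\,ds=\frac{2(u^2-R)}{(u^2+R)^2}=-\partial_u^2\ln(u^2+R).$$

The operators $\langle\cdot\rangle_y$ and $\Delta$ always act on $u$. We write $\ln^+=\max(\ln,0)$.

### B. Flock, benefits and strategies

There is a leader $0$ and there are followers $1,\dots,n$, all flying in the positive $x$ direction. Bird $i$ has state $p_i=(x_i,y_i,\theta_i)$, where the wingbeat phase $\theta_i$ is omitted for fixed wings. The leader has $p_0=0$.

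Birds are numbered from front to back. A state of bird $i$ is *admissible* if $x_i\le x_{i-1}-t_0$. The minimal gap $t_0$ can be as small as the diameter $2r$ of a vortex core.

Let $F(t,y,\theta)$ be the power that a bird saves thanks to another one located a distance $t$ ahead, with lateral offset $y$ and phase offset $\theta$. The distance $t$ may be negative, and $F$ is even in $y$. The benefit of bird $i$ is

$$f^{(i)}=\sum_{j\ne i}F(p_j-p_i).$$

For $q=(t,y,\theta)$ with $t>0$, put $T(q)=F(-q)$ and $S(q)=F(q)+F(-q)$. A pair of birds saves $S$ in total, of which the front bird gets $T$ and the rear bird gets $S-T$. Thus

$$f^{(i)}=\Phi_i(p_i)+B_i,\qquad \Phi_i(q)=\sum_{j<i}F(p_j-q),\qquad B_i=\sum_{j>i}T(p_i-p_j). \tag{1}$$

We consider three games with these payoffs. All Nash equilibria (NE) are in pure strategies.

- In the *simultaneous game*, bird $i$ chooses any $p_i$, and the others stay in place when it deviates. This is the notion used in [9].
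- In the *gap game*, bird $i$ chooses $d_i=p_i-p_{i-1}$, subject to admissibility. When it deviates, the birds behind keep their relative states.
- In the *sequential game*, a strategy of bird $i$ is an arbitrary map from $(p_0,\dots,p_{i-1})$ to an admissible $p_i$. Its NE include all subgame-perfect equilibria [14].

### C. Problem formulation

*Problem 1.* Determine the shapes of the equilibria of the gap game and of the sequential game, among all admissible configurations.

Call an admissible configuration *$M$-optimal* if $\Phi_i(p_i)\ge\Phi_i(q)-M$ for every follower $i$ and every state $q$ admissible for it.

**Lemma 1.** *(a) The NE of the gap game are exactly the $0$-optimal configurations. Each is also the outcome of an NE of the sequential game.*

*(b) If $T\ge0$ for $t\ge t_0$, then the outcome of any NE of the sequential game satisfies*

$$\Phi_i(p_i)+B_i\ge\Phi_i(q)\quad\text{for all } i\ge1 \text{ and all admissible } q. \tag{2}$$

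*Proof.* Changing $d_i$ moves $p_i$ to an arbitrary admissible state and leaves $B_i$ and $p_0,\dots,p_{i-1}$ unchanged. This gives the first claim. If all birds use constant-gap strategies in the sequential game, a deviation has the same effect as in the gap game, which gives the second. For (b), let bird $i$ deviate to $q$. However the later birds react, they remain behind it, so it receives at least $\Phi_i(q)$. ∎

The gap game is therefore triangular. The work lies in locating the global maxima of the field $\Phi_i$, which has many peaks, for arbitrarily many birds.

## III. Emergence of line formations for flapping birds

### A. Wake model

In Sections III and IV, each bird is a uniformly loaded lifting line of span $1$, so $a=b=1/2$ and

$$\langle\varphi\rangle_y=\int\max(1-|u-y|,0)\,\varphi(u)\,du .$$

When bird $i$ passes the ground position $X$, its circulation is proportional to $g(X-\theta_i)$. Equal phases thus mean equal strokes at the same place. As in linear theory, the wake is a planar doublet sheet carrying this circulation, and the vertical excursion of the wings is neglected.

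**Assumption 1.** The gait $g$ is positive, periodic and continuously differentiable, with mean square $1$. The constant gait, which describes fixed wings, is allowed.

Let $C(s)$ be the mean over $X$ of $g(X)g(X-s)$. It is even and twice continuously differentiable, and $0<c_0\le C\le C(0)=1$ for some $c_0$. The mean square difference between two gaits with phase offset $\theta$ is $2(1-C(\theta))$. By the Cauchy–Schwarz inequality,

$$|C(s+\theta)-C(s)|\le\sqrt{2(1-C(\theta))}\quad\text{for all } s. \tag{3}$$

Up to a constant factor, $K_R$ is the upwash of a doublet evaluated at height $\sqrt R$, which gives the trailing vortices a core of radius $\sqrt R$. As in [9], the squared radius grows linearly:

$$R(t)=r^2(1+|t|/L),$$

where $L>0$ is fixed. The power saved is the product of circulation and upwash, integrated over the wing and averaged over a wingbeat. This gives, in suitable units,

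$$F(t,y,\theta)=\int_{-t}^{\infty}C(s+\theta)\,\langle K_{R(t)}(s,\cdot)\rangle_y\,ds . \tag{4}$$

For $g\equiv1$ this is the benefit of [9] with $a=b$ and the same core for bound and trailing vortices. The function $S$ is the integral in (4) taken over all of $\mathbb R$, and

$$T=\int_t^\infty C(s-\theta)\langle K_{R(t)}\rangle_y\,ds .$$

We assume $r<\min(1,L)/2$ and $t_0\in[2r,1]$, and put $\Lambda=\ln(1/r^2)$. The letter $c$ denotes constants depending only on $g$ and $L$.

**Lemma 2.** *Let*

$$S^\circ(R,y)=\ln\frac{(y^2+R)^2}{((y+1)^2+R)((y-1)^2+R)} .$$

*(a) For $|y|>1$, both $|F|$ and $|S|$ are at most $4/(|y|-1)^2$.*

*(b) $|S(t,y,\theta)-C(\theta)S^\circ(R(t),y)|\le c$.*

*(c) For $t\ge2r$, we have $0\le T\le 1/(2t^2)$.*

*Proof.* We have $|K_R|\le2(s^2+u^2)^{-3/2}$. Integrating in $s$ gives (a), and integrating in $u$ gives $\langle|K_R|\rangle_y\le4/s^2$. Since $S^\circ=\langle\kappa_R\rangle_y$ and $K_R$ is even in $s$,

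$$S-C(\theta)S^\circ=\int_{\mathbb R}\Big[\frac{C(\theta+s)+C(\theta-s)}2-C(\theta)\Big]\langle K_R\rangle_y\,ds .$$

The bracket is at most $c\min(s^2,1)$ in absolute value, which proves (b). For $s\ge t\ge2r$ we have $s^2\ge2R(t)$, so $0\le K_{R(t)}\le s^{-3}$. This proves (c). ∎

### B. Nearly optimal followers

Sort the birds by lateral position. The *inner neighbor* of a follower is the adjacent bird in the direction of the leader. A configuration is an *$A$-line formation* if every follower $i$ and its inner neighbor $j$ satisfy

$$\big||y_i-y_j|-1\big|\le Ar,\qquad \frac1A\le x_j-x_i\le A,\qquad 1-C(\theta_j-\theta_i)\le\frac A\Lambda . \tag{5}$$

Such a formation has at most two swept-back arms, in which birds fly wingtip to wingtip with nearly coherent wingbeats. It is a V or a J if it has two arms, and an *echelon* if it has one.

Intuitively, a bird earns about $\Lambda$ by putting a wingtip in a trailing vortex. Inside a line formation, the vortices of neighboring birds cancel in pairs. A gain of order $\Lambda$ is therefore available only at the two ends.

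**Lemma 3.** *For every $M\ge0$ there are $A$ and $r_*>0$, depending only on $g$, $L$ and $M$, such that for $r<r_*$ and all $n$, every $M$-optimal configuration is an $A$-line formation. For $M=0$ such configurations exist, and they are echelons.*

*Proof.* We use induction on $i$. Suppose that birds $0,\dots,i-1$ form an $A$-line formation with bird $i-1$ at one end. The constant $A$ is chosen in Step 2. We take $r$ so small that $Ar\le0.1$. Lateral gaps then lie in $[0.9,1.1]$, so the sums of the bounds in Lemma 2(a) used below are at most $c$, independently of $A$ and $i$. We also use

$$S^\circ(R,y)\le\ln^+\frac1{(|y|-1)^2+R}+\ln4\quad\text{for all } y, \tag{6}$$

$$S^\circ(R,y)\le-2\ln^+\frac1{y^2+R}+c\quad\text{for } |y|\le0.6. \tag{7}$$

The first follows from $y^2\le2(|y|-1)^2+2$, and the second from $(y\pm1)^2+R\ge0.16\max(1,y^2+R)$.

*Step 1: a lower bound.* Consider the state one unit behind and one unit outside bird $i-1$, with the same phase. Since $S^\circ(R,1)\ge\ln(1/(4R))$, Lemma 2 shows that $\Phi_i\ge\Lambda-c$ there. Hence

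$$\Phi_i(p_i)\ge\Lambda-c-M. \tag{8}$$

*Step 2: outer positions.* Suppose bird $i$ lies at lateral distance $y\ge0.6$ beyond an end bird, at distance $t$ behind it, with phase offset $\theta$. Put $Q=(y-1)^2+R(t)\ge r^2$. Lemma 2, (6) and (8) give

$$C(\theta)\ln^+(1/Q)-T(t,y,\theta)\ge\Lambda-M',\qquad M'=M+c .$$

Here $C\le1$, $\ln^+(1/Q)\le\Lambda$ and $T\ge0$. Once $\Lambda>M'$, it follows that

$$1-C(\theta)\le M'/\Lambda,\qquad Q\le\varepsilon^2:=r^2e^{M'},\qquad T\le M' .$$

In particular $|y-1|\le\varepsilon$, $R(t)\le\varepsilon^2$ and $t\le Le^{M'}$.

To bound $t$ from below, let $4\varepsilon\le s\le1$. Then $K_R(s,\cdot)\ge0$. For $u\in[s/2,s]$ we have $K_R\ge1/(8s^3)$ and $1-|u-y|\ge s/4$. Thus $\langle K_R\rangle_y\ge1/(64s)$, and

$$M'\ge T\ge\frac{c_0}{64}\ln\frac1{\max(t,4\varepsilon)} .$$

For small $r$ this forces $t\ge e^{-64M'/c_0}$. So (5) holds with a constant depending only on $M'$, $L$ and $c_0$. We take this constant as $A$.

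*Step 3: inner positions.* Otherwise bird $i$ has lateral offset $z$, with $|z|\le0.6$, from some earlier bird $m$. Let $R_m$ and $C_m$ be the values of $R(t)$ and $C(\theta)$ for this pair, and put $Q=z^2+R_m$.

A lateral neighbor of $m$ is at lateral distance $1\pm z+\epsilon$ from bird $i$, with $|\epsilon|\le Ar$. Its core satisfies $R_m\le(1+A/L)R_\pm$. Hence

$$Q\le c_A\big((\pm z+\epsilon)^2+R_\pm\big),$$

where $c_A$ denotes constants that may also depend on $A$. By (3) and (5), its phase factor satisfies $C_\pm\le C_m+\sqrt{2A/\Lambda}$. Set $C_\pm=C_m$ if that neighbor is absent. Lemma 2, (6) and (7) yield

$$\Phi_i(p_i)\le(C_++C_--2C_m)\ln^+(1/Q)+c_A\le2\sqrt{2A\Lambda}+c_A .$$

This contradicts (8) for small $r$, and the induction is complete. Steps 2 and 3 also show that the positions satisfying (8) form a bounded set. As $\Phi_i$ is continuous, and periodic in the phase, it attains its maximum. So $0$-optimal configurations exist.

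*Step 4: one arm when $M=0$.* Suppose that birds $0,\dots,i-1$ form an echelon, with $i\ge2$, and that bird $i$ joins on the free side of the leader with offsets $(t,y,\theta)$. Since $t\le A$, we have $i\le A^2+1$. Compare this state with the admissible one that has the same offsets from bird $i-1$, on its free side.

The adjacent bird contributes equally in both cases. For $2\le k\le i$, the $k$th bird in lateral order is at lateral distance $k+O(r)$ in both cases. It is at most $t-1/A$ ahead in the first case and at least $t+1/A$ ahead in the second, and these distances lie in $[0,2A]$. By (3), (5) and dominated convergence, its contribution at distance $\tau$ tends, uniformly as $r\to0$, to

$$\int_{-\tau}^\infty C(s)\langle K_0\rangle_k\,ds .$$

The $\tau$-derivative of this limit is at least $c_0(4A^2+(k+1)^2)^{-3/2}$. For small $r$ the second state is therefore strictly better, which is a contradiction. ∎

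### C. Equilibria

In the sequential game, a bird might accept a poor position in exchange for help from behind. However, this help is paid for by the birds that give it, and each of them can avoid most of the cost by dropping back. This bounds the help, so Lemma 3 applies.

**Theorem 1.** *Consider the benefit (4) under Assumption 1, with $g$ and $L$ fixed and $t_0\in[2r,1]$.*

*(a) There are $A$ and $r_*>0$ such that, for $r<r_*$ and all $n$ and $t_0$, the gap game has an NE, and every NE is an echelon satisfying (5).*

*(b) For each $n$ there are $A$ and $r_*>0$ such that, for $r<r_*$ and all $t_0$, the sequential game has an NE, and the outcome of every NE is an $A$-line formation.*

*(c) If $t_0$ is fixed, the constants in (b) can be chosen to depend on $t_0$ instead of $n$.*

*Proof.* Part (a) and the existence claims follow from Lemmas 1(a) and 3. By (2), any NE outcome of the sequential game is $M$-optimal with $M=\max_iB_i$. By Lemma 3 it suffices to bound $B_i$. Lemma 2(c) gives

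$$B_i\le\sum_{k\ge1}\frac1{2(kt_0)^2}=\frac{\pi^2}{12t_0^2},$$

which proves (c).

For (b), write $T_{ij}=T(p_j-p_i)$ for $j<i$. Apply (2) with $q$ equal to $p_i$ moved back by one unit. This move multiplies each $R$ by a factor in $[1,1+1/L]$. Since $|R\,\partial_RS^\circ|\le2$, Lemma 2(b) shows that each $S$ changes by at most $c$. After the move each $T$ is at most $1/2$. Therefore

$$\sum_{j<i}T_{ij}-\sum_{j>i}T_{ji}\le cn .$$

Sum this over $i>l$. Pairs with both indices above $l$ cancel, leaving

$$B_l\le\sum_{j\le l<i}T_{ij}\le cn^2 .$$

This bound does not depend on $r$ or $t_0$, which proves (b). ∎

**Remark 1.** In (a) and (b) one may take $t_0=2r$. The longitudinal distance between lateral neighbors remains at least $1/A$ as $r\to0$, so the sweep of the arms is not caused by the minimal gap. In (c), the minimal gap may be active.

## IV. Nonexistence without reaction

With the same payoffs, these formations fail to be equilibria if the other birds do not react. A bird in the middle of an arm can drop behind its follower and use two vortices instead of one.

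**Proposition 1.** *Consider the benefit (4) under Assumption 1. For every $A$ there is $r_*>0$ such that, for $r<r_*$ and $n\ge3$, no $A$-line formation is an NE of the simultaneous game.*

*Proof.* Some arm contains two followers, so some follower $i$ has an inner neighbor $j$ and an outer neighbor $l$. By Lemma 2 and (6), it receives at most $\Lambda+c$ from $j$, at most $A^2/2$ from $l$, and at most $c$ from the rest.

Let it move to $x_l-1$, keeping $y_i$ and $\theta_i$. It is then behind both $j$ and $l$, by distances in $[1,2A+1]$. By (5) and Lemma 2, each of them gives it at least $\Lambda-c_A$, and the rest give at least $-c$. For small $r$ the move is profitable. ∎

## V. The fixed-wing model with realistic parameters

Theorem 1 is asymptotic in the core radius and assumes $a=b$. We now solve the gap game for the model of [9] itself. Taking $b=1$, its parameters are

$$a=\pi/4,\qquad r=0.04,\qquad R(t)=r^2+D|t|,\qquad D=1.05\times10^{-4}.$$

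Thus $\beta\approx1.7854$ and $\gamma^2\approx0.04605$. Weight, speed and air density only scale the benefit. We set $t_0=2r$.

Put $\rho_0^2=u^2+t^2+r^2$ and $\rho^2=u^2+t^2+R(t)$. In [9], the upwash at distance $t$ behind a bird of circulation $\Gamma$, at lateral offset $\eta$, is $\frac{\Gamma}{4\pi}[\chi(\eta-a)-\chi(\eta+a)]$, where

$$\chi(u)=\frac{tu}{(t^2+r^2)\rho_0}+\frac{u}{u^2+R}\Big(1+\frac t\rho\Big).$$

The benefit is its mean over the wing. In units of $\Gamma/(8\pi b)$, it equals

$$F(t,y)=-\Delta\Big[\frac{t\rho_0}{t^2+r^2}+\ln(\rho-t)\Big](y). \tag{9}$$

**Theorem 2.** *For the benefit (9) and every $n\ge1$, the gap game has exactly two NE, which are mirror images. One of them satisfies, for every follower $i$,*

$$3b<x_{i-1}-x_i<5b,\qquad a+b<y_{i-1}-y_i<a+1.003\,b .$$

*From any admissible configuration, best-response updates reach one of the two NE within $n$ rounds. In a round, each follower updates at least once, in any order, and keeps its gap if that gap is already optimal. Both NE are locally exponentially stable under the gradient dynamics $\dot d_i=\partial f^{(i)}/\partial d_i$.*

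The decimal constants below are evaluations of elementary expressions. No numerical optimization is used.

### A. Estimates on the wake

Let $P_h(y,R)=((y+h)^2+R)((y-h)^2+R)$. Expanding,

$$P_h=(y^2+R)^2+h^2(h^2+2R-2y^2)=(h^2+R)^2+y^2(y^2+2R-2h^2). \tag{10}$$

From (9), $S=-\Delta\ln(u^2+R)=\langle\kappa_R\rangle_y=\ln(P_\gamma/P_\beta)$. In this section $K$ means $K_{r^2}=\rho_0^{-3}(1-3r^2/\rho_0^2)$.

The measure defining $\langle\cdot\rangle_y$ has mass $\pi$, and the mean of $u^2$ under it is $y^2+(1+a^2)/3$. Jensen's inequality gives

$$\langle\rho_0^{-p}\rangle_y\ge\pi(t^2+y^2+0.541)^{-p/2},\qquad p>0. \tag{11}$$

**Lemma 4.** *Let $t\ge2r$, $T^\circ(t,y)=\int_t^\infty\langle K(s,\cdot)\rangle_y\,ds$ and $E=T-T^\circ$.*

*(a) $T\ge0$, and $T\le1.571/t^2$ for $t\ge3$.*

*(b) $|E|\le D/(2t)$, $|\nabla E|\le3D/t^2$ and $\|\nabla^2E\|\le14D/t^3$.*

*(c) $-\pi/t^3\le T^\circ_t\le0$, $|T^\circ_y|\le\pi/t^3$, and $T^\circ_{tt}=\langle3t(\rho_0^2-5r^2)\rho_0^{-7}\rangle_y\ge0$. For $t\ge3$, both $|T^\circ_{ty}|$ and $|T^\circ_{yy}|$ are at most $3\pi/t^4$.*

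For $y>\beta$, the inequality $\kappa_R\le2/u^2$ gives

$$S(t,y)\le\sigma(y):=\langle2/u^2\rangle_y=2\ln\frac{y^2-\gamma^2}{y^2-\beta^2}.$$

The function $\sigma$ is positive, decreasing and convex. Put $G_N(y)=\sum_{k=1}^{N-1}\sigma(y+k\beta)$ for $y>0$. Replacing $\gamma$ by $0$ in the last expression for $\sigma$ increases both $\sigma$ and $-\sigma'$, and makes the sums telescope. Hence

$$G_N(y)\le2\ln\Big(1+\frac\beta y\Big),\qquad 0\le-G_N'(y)\le\frac2y-\frac2{y+\beta}. \tag{12}$$

Let $\delta=0.003$. Consider an echelon of $N\ge1$ birds, indexed from the rear by $k=1,\dots,N$. Their offsets from the rear bird are assumed to satisfy $X_1=Y_1=0$ and

$$3\le X_{k+1}-X_k\le5,\qquad\beta\le Y_{k+1}-Y_k\le\beta+\delta. \tag{13}$$

A new bird at distance $t\ge2r$ behind the rear bird, and at signed distance $y$ outside it, receives

$$\Phi(t,y)=\sum_{k=1}^NF(t+X_k,\,y+Y_k).$$

Define $W$ by

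$$\Phi=-\ln\big((y-\beta)^2+R(t)\big)+W(t,y)-\sum_{k=1}^NT(t+X_k,y+Y_k). \tag{14}$$

**Lemma 5.** *If (13) holds, $2r\le t\le11$ and $|y-\beta|\le0.034$, then*

*(a) $\sum_{k\ge2}S(t+X_k,y+Y_k)\ge G_N(y)-0.0095$;*

*(b) $1.08\le W_y\le1.77$, $|W_t|\le3D$, $|W_{yy}|\le6$, $|W_{ty}|\le6D$ and $|W_{tt}|\le3D^2$.*

Lemmas 4 and 5 are proved in the Appendix.

### B. The best position behind an echelon

**Proposition 2.** *Under (13), $\Phi$ has a unique maximizer on $\{t\ge2r\}$, up to the reflection $y\mapsto-y$ when $N=1$. It lies in $(3,5)\times(\beta,\beta+\delta)$, and the Hessian of $\Phi$ is negative definite there.*

*Proof. Step 1: a lower bound.* At $(t,y)=(3.5,\beta)$ we have

$$S(3.5,\beta)\ge\ln\frac{\pi^2}{(4\beta^2+R)R}>5.974 .$$

By Lemma 4(a), the $T$ terms sum to at most

$$1.571\sum_{k\ge1}(3k+0.5)^{-2}\le1.571\Big(\frac1{12.25}+\frac1{15}\Big)<0.233 .$$

With Lemma 5(a), this gives

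$$\Phi(3.5,\beta)>V_N:=5.73+G_N(\beta).$$

For $N\ge3$, we have $V_N\ge5.73+\sigma(2\beta)+\sigma(3\beta)>6.52$.

*Step 2: inner positions.* Let $-Y_N-0.9\le y\le0.9$. We show that $\Phi<V_N$.

Choose $m$ such that $z=y+Y_m$ satisfies $|z|\le0.9$. Put $R_k=R(t+X_k)$, $Q=z^2+R_m$ and $v_\pm=\beta\pm z\ge0.885$. On each side of $m$, the neighbor, if there is one, is at lateral distance $v+\epsilon$ from the new bird, where $v=v_\pm$ and $0\le\epsilon\le\delta$. Its core $R'$ satisfies $|R'-R_m|\le5D$. By (12), the remaining birds on that side contribute at most $2\ln(1+\beta/v)$. Since $T\ge0$,

$$e^\Phi\le P_\gamma(z,R_m)\,\Pi_+\Pi_-,$$

where $\Pi=1/(v^2+R_m)$ for a side without birds, and otherwise

$$\Pi=\frac{P_\gamma(v+\epsilon,R')\,(1+\beta/v)^2}{((v+\epsilon+\beta)^2+R')\,((v+\epsilon-\beta)^2+R')\,(v^2+R_m)} .$$

*Case 1: $Q\ge0.0225$.* Comparing factors gives $P_\gamma(v+\epsilon,R')\le((v+\epsilon+\beta)^2+R')(v^2+R_m)$. Moreover,

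$$(v+\epsilon-\beta)^2+R'\ge(\sqrt Q-\delta)^2-5D\ge0.93\,Q,\qquad v^2+R_m\ge0.93\,Q .$$

So $\Pi\le(1+\beta/v)^2/(0.93Q)$ on both sides. As $P_\gamma(z,R_m)\le(Q+\gamma^2)^2$,

$$e^{\Phi/2}\le\frac{1+\gamma^2/Q}{0.93}\cdot\frac{4\beta^2-z^2}{\beta^2-z^2}<16.5 .$$

Hence $\Phi<5.61$.

*Case 2: $Q<0.0225$.* Now $1.635\le v\le1.936$ and $R'\le0.0231$. By (10), $P_\gamma(z,R_m)\le(\gamma^2+R_m)^2$ and

$$P_\gamma(v+\epsilon,R')\le(v^2+0.035)^2-0.092v^2+0.005\le v^4 .$$

So $\Pi\le1/R'$ on a side with birds. If some side has none, then $e^\Phi\le(\gamma^2+0.0225)^2/(1.635\,r)^2<2$. Otherwise $N\ge3$. With $\xi=R_{m-1}\ge r^2$, we have $R_m\le\xi+5D$ and $R_{m+1}\ge\xi+6D$, so

$$e^\Phi\le\frac{(\gamma^2+\xi+5D)^2}{\xi(\xi+6D)}\le\frac{(\gamma^2+r^2+5D)^2}{r^2(r^2+6D)}<651 .$$

Hence $\Phi<6.48<V_N$.

*Step 3: outer positions.* By Step 2, a point with $\Phi\ge V_N$ lies at lateral distance $y'>0.9$ beyond one of the two end birds. Let $t'$ be its distance behind that bird, and put $R=R(t')$ and $Q=(y'-\beta)^2+R$.

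We have $\Phi\le S(t',y')+G_N(y')$. By (12), $G_N(y')-G_N(\beta)\le2\ln\mu$, where $\mu=\max\{1,(y'+\beta)/(2y')\}\le1.5$. Consequently

$$\mu^2e^{S(t',y')}\ge e^{5.73}>307.9 .$$

Since $e^S\le((y'-\gamma)^2+R)/Q\le(1+2a/\sqrt Q)^2$, we get $Q\le0.0225$. Then $(y'-\gamma)^2\ge2$, which gives the sharper estimate

$$\mu^2e^S\le\frac{\psi(y')(1+R/2)^2}{Q},\qquad\psi(y')=\mu^2\frac{(y'^2-\gamma^2)^2}{(y'+\beta)^2}.$$

The function $\psi$ is increasing. Thus any bound $Q\le\bar Q\le0.0225$ improves to

$$Q\le\psi\big(\beta+\sqrt{\bar Q-r^2}\big)(1+\bar Q/2)^2/307.9 .$$

Taking $\bar Q=0.0225$ gives $Q\le0.0033$. Taking $\bar Q=0.0033$ then gives

$$Q\le0.00271,\qquad\text{hence}\quad|y'-\beta|<0.034,\quad t'<11. \tag{15}$$

In particular, $\Phi$ attains its maximum.

*Step 4: the free side of the leader.* Let $N\ge2$, and suppose the end bird in Step 3 is the leader. Then $3<t'<11$ and $N\le4$. Put $X_k'=X_N-X_{N+1-k}$ and $Y_k'=Y_N-Y_{N+1-k}$, which also satisfy (13). The benefit at this point is

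$$F(t',y')+\sum_{k\ge2}F(t'-X_k',y'+Y_k').$$

Its $S$ terms with $k\ge2$ sum to at most $G_N(y')$. By Lemma 5(a), the benefit $\Phi(t',y')$ at the corresponding point behind the rear bird exceeds it by at least

$$-0.0095+\sum_{k=2}^N\big[T(t'-X_k',y'+Y_k')-T(t'+X_k,y'+Y_k)\big].$$

Replace $T$ by $T^\circ$, and then $Y_k$ by $Y_k'$. At most one of the longitudinal arguments is below $3$. By Lemma 4, the total error is at most

$$\frac D{4r}+\frac{5D}6+\sum_{k=2}^4\frac{\pi(k-1)\delta}{(3k)^3}<0.001 .$$

Each bracket is now nonnegative, because $T^\circ$ decreases in $t$. In the bracket $k=2$ we have $u\ge1.75$, so $K\ge0.998\rho_0^{-3}$. By (11), that bracket is at least

$$0.998\pi\int_{t'-3}^{t'+3}\frac{ds}{(s^2+14)^{3/2}}\ge0.998\pi\int_8^{14}\frac{ds}{(s^2+14)^{3/2}}>0.013 .$$

Since $0.013>0.0095+0.001$, the point behind the rear bird is strictly better. Every maximizer is therefore at the rear end, up to reflection if $N=1$, and satisfies (15) with $(t',y')=(t,y)$.

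*Step 5: the gaps.* Put $z=y-\beta$ and $Q=z^2+R(t)$. At a maximizer, (11), (14) and Lemmas 4 and 5 give

$$\Phi_t\ge\Big(1-\frac{3r^2}{t^2+r^2}\Big)\frac{\pi}{(t^2+3.86)^{3/2}}-\frac D{R(t)}-\frac{3D}{t^2}-4D .$$

For $2r\le t\le1$, the right side exceeds $0.1172-0.0657-0.0493-0.0005>0$. For $1\le t\le3$, it exceeds $0.0677-0.0616-0.0008>0$. So $t>3$, and the maximizer is a critical point.

The $y$-derivatives of the $T$ terms sum to at most $\sum_k[\pi(3k)^{-3}+3D(3k)^{-2}]<0.15$ in absolute value. The equation $\Phi_y=0$ thus gives $0.93\le2z/Q\le1.92$. With (15), this yields $0<z<\delta$.

If $t\ge5$, then

$$\Phi_t\le-\frac D{0.00271}+4D+\pi\sum_{k\ge0}(5+3k)^{-3}<-0.0387+0.0005+0.0371<0,$$

which is impossible at a critical point. So $t<5$.

*Step 6: uniqueness.* On the rectangle $[3,5]\times[\beta,\beta+\delta]$ we have $0.001915\le R\le Q\le0.002134$. The $tt$, $yy$ and $ty$ derivatives of $-\ln Q$ are, respectively,

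$$\frac{D^2}{Q^2}<0.0031,\qquad-\frac{2(R-z^2)}{Q^2}<-830,\qquad\frac{2zD}{Q^2}\in[0,0.18].$$

By (11) and Lemma 4(c), the term $k=1$ satisfies $T^\circ_{tt}\ge0.999\cdot3\pi t\,(t^2+3.86)^{-5/2}>0.0105$. The remaining bounds in Lemmas 4 and 5 then give

$$\Phi_{tt}<-0.007,\qquad\Phi_{yy}<-800,\qquad|\Phi_{ty}|<0.4 .$$

The Hessian is negative definite on the rectangle, so the maximizer is unique. ∎

### C. Proof of Theorem 2

By Lemma 1(a), a configuration is an NE exactly when each $p_i$ maximizes $\Phi_i$. Proposition 2 gives two mirror-image choices for bird 1. By induction it gives a unique choice for each later bird, which extends the echelon and preserves (13). This proves the first claim.

Best responses exist in every admissible configuration. Indeed, $\Phi_i$ is continuous, tends to $0$ at infinity, and is positive somewhere, since $F(t,y)\sim\pi/y^2$ for fixed $t$ as $|y|\to\infty$. The best responses of bird $i$ depend only on $d_1,\dots,d_{i-1}$. By induction, birds $1,\dots,i$ hold their equilibrium gaps from the end of round $i$ onward.

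For the same reason, the Jacobian of the gradient dynamics is block lower triangular. Its diagonal blocks are the Hessians of the $\Phi_i$, which are negative definite by Proposition 2. Both NE are therefore locally exponentially stable. ∎

**Remark 2.** The spacings of 1.5 to 2.5 wingspans lie within the observed range of 0.5 to 4 wingspans quoted in [9]. The minimal gap, $0.04$ wingspans, is not active. The preference for one arm comes from birds that are not nearest neighbors (Step 4 of Proposition 2), so these weak interactions determine the shape.

## VI. Conclusion

In the wake models studied here, selfish energy saving produces line formations once birds react to those ahead of them. For the fixed-wing model of [9], choosing relative rather than absolute positions makes the echelon the only equilibrium, up to reflection, for every flock size. For flapping birds with thin vortex cores, the same mechanism also produces spatial coherence of wingbeats, as observed in [4]. Neither a visual objective nor cooperation is needed.

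The results concern identical birds in a plane, with a fixed leader and a fixed front-to-back order. The flapping results are asymptotic and neglect the vertical motion of the wake. For the parameters of [9], we have classified the equilibria of the gap game, but not all those of the sequential game. That classification, and the effects of delayed reactions and changes of leader, remain open.

## Appendix: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* (a) By (9), $T=\Delta[t\rho_0/(t^2+r^2)-\ln(\rho+t)]$. Differentiating twice in $u$ gives

$$T=\Big\langle\frac1{\rho(t+\rho)}-\frac{R(t+2\rho)}{\rho^3(t+\rho)^2}+t\big(\rho_0^{-3}-\rho^{-3}\big)\Big\rangle_y .$$

For $t\ge2r$ we have $t^2\ge R(t)$, so $\rho^2\ge2R$ and the first term dominates the second. The third term lies in $[0,1.5D/t^3]$. Hence $0\le T\le\pi(1/(2t^2)+1.5D/t^3)$, which gives (a).

(b) Direct differentiation shows that

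$$\partial_t\partial_u^2\Big[\frac{t\rho_0}{t^2+r^2}-\ln(\rho_0+t)\Big]=-K(t,u).$$

By the formula in (a), the value of $T$ for $D=0$ vanishes as $t\to\infty$. It therefore equals $T^\circ$. Thus $E=-\Delta e$, where

$$e=\ln\frac{t+\rho}{t+\rho_0}=\frac D2\int_0^1h_\lambda\,d\lambda,\qquad h_\lambda=\frac{t}{\rho_\lambda(t+\rho_\lambda)},\qquad\rho_\lambda^2=\rho_0^2+\lambda Dt .$$

Now $\rho_\lambda^2$ is $u^2+(t+\lambda D/2)^2$ plus a positive constant. In the variables $(t,u)$, it follows that $\rho_\lambda\ge t$, $|\nabla\rho_\lambda|\le1$ and $\|\nabla^2\rho_\lambda\|\le1/t$. Hence

$$0<h_\lambda\le\frac1{2t},\qquad|\nabla\ln h_\lambda|\le\frac3t,\qquad\|\nabla^2\ln h_\lambda\|\le\frac{4.5}{t^2}.$$

So $0\le e\le D/(4t)$, $|\nabla e|\le0.75D/t^2$ and $\|\nabla^2e\|\le3.4D/t^3$. Since $\Delta$ has two positive and two negative terms, (b) follows.

(c) For $s\ge2r$ we have $\rho_0^2\ge5r^2$, so $0\le K\le s^{-3}$. Also

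$$(K_s,K_u)=-3(s,u)\,(\rho_0^2-5r^2)\,\rho_0^{-7}.$$

Hence $|K_u|\le3/s^4$. One more differentiation gives $|K_{uu}|\le12/s^5$ for $s\ge3$. The claims follow by differentiating $T^\circ$ under the integral sign. ∎

*Proof of Lemma 5.* For $k\ge2$, the variable $u$ in $\langle\cdot\rangle_{y+Y_k}$ and in $\langle\cdot\rangle_{y+(k-1)\beta}$ satisfies $u\ge1.75(k-1)$. Also $R(t+X_k)\le0.0033(k-1)$.

(a) We have $\kappa_R\ge(2/u^2)(1-3R/u^2)$, with $3R/u^2\le0.00324$. Shifting $u$ by at most $(k-1)\delta$ multiplies $2/u^2$ by at least $1-2\delta/1.75$. Therefore

$$S(t+X_k,y+Y_k)\ge(1-0.0067)\,\sigma(y+(k-1)\beta).$$

Since $G_N(y)\le1.41$ by (12), this proves (a).

(b) By (14),

$$W=\ln\frac{((y+\gamma)^2+R)((y-\gamma)^2+R)}{(y+\beta)^2+R}+\sum_{k\ge2}\langle\kappa_{R(t+X_k)}\rangle_{y+Y_k},$$

and $\partial_t=D\,\partial_R$.

In the first term, $y+\gamma\in[1.966,2.034]$, $y-\gamma\in[1.536,1.605]$ and $y+\beta\in[3.536,3.605]$. Its $y$-derivative therefore lies in $[1.66,1.77]$. Its derivatives $\partial_R$, $\partial_y^2$, $\partial_y\partial_R$ and $\partial_R^2$ are at most $0.8$, $1.6$, $0.9$ and $0.3$ in absolute value.

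In the sum, $-4/u^3\le\partial_u\kappa_R\le0$. Its $y$-derivative thus lies in $[G_N'(y),0]$, which is contained in $[-0.58,0]$ by (12). Moreover,

$$|\partial_R\kappa_R|\le\frac6{u^4},\qquad|\partial_u^2\kappa_R|\le\frac{12}{u^4},\qquad|\partial_u\partial_R\kappa_R|\le\frac{24}{u^5},\qquad|\partial_R^2\kappa_R|\le\frac{20}{u^6}.$$

Multiplying by $\pi$ and summing over $k$ with $u\ge1.75(k-1)$ gives at most $2.2$, $4.4$, $4.8$ and $2.3$, respectively. Adding the two parts proves (b). ∎
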